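# LAGRANGE MULTIPLIERS FOR LINEAR DESCRIPTIONS OF CONVEX SETS: THE CRITICAL DIMENSION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convex feasible set can always be described, with auxiliary variables, by affine equations and a constraint in the positive cone of a Lebesgue space, in such a way that strong Lagrange duality holds for all finite convex objective functions. We prove that every nonempty closed convex subset of $\mathbb R^n$ has such a description over $l^p_+$, with a Slater point in the quasi-relative interior, provided that $1<p<\infty$ and $n\le 2(p+q)+5$, where $q$ is the conjugate exponent. For $p=2$ this means $n\le13$, and the bound is exact: a compact convex set of dimension $14$ has no such description over any cone $L^2_+$. The proof rests on a count of ordered triples in an arbitrary convex cone, which is derived from Plancherel's theorem.

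**Key words.** convex programming, Lagrange duality, quasi-relative interior, extended formulation, nonnegative factorization

**AMS subject classifications.** 90C25, 90C46, 90C48, 52A20

## 1. Introduction

For a convex program with a constraint in the positive cone of an infinite-dimensional space $l^p$ or $L^p$, $p<\infty$, Slater's condition is unavailable, since this cone has empty interior. The quasi-relative interior of Borwein and Lewis [4] was designed for such situations. Boţ, Csetnek, and Wanka [6] used it to give regularity conditions for Fenchel duality and, by Magnanti's method [12], for Lagrange duality (see also [5], [19]). Besides a Slater-type assumption, their conditions contain a separation assumption which involves the optimal value.

Some assumption of this kind is needed even in the plane. Describe the unit disk by a dense sequence of tangent half-planes, scaled so that the slacks belong to $l^2$. The slack of the origin lies in the quasi-relative interior of $l^2_+$. Nevertheless, if a nonzero linear function attains its minimum away from the points of tangency, no constraint is active and there is no multiplier.

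A regularity condition, however, concerns one particular description of the feasible set, and in this example one is inclined to blame the description. This leads to a question which precedes the search for regularity conditions. *Does a given convex set have any description by affine constraints in $L^p_+$, with arbitrarily many auxiliary variables, for which multipliers always exist?* If it has one, a failure of strong duality can be repaired by reformulation. If it has none, no regularity condition can cover all objective functions, whichever description of this kind is used.

In this paper we determine the dimensions in which the answer is always affirmative for $p=2$. Every nonempty closed convex set of dimension at most $13$ has such a description over $l^2_+$. No smoothness, boundedness, or algebraic structure is assumed. In dimension $14$ the statement is false. For general $p\in(1,\infty)$ the affirmative part holds up to dimension $2(p+q)+5$; we claim optimality only for $p=2$.

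Descriptions with auxiliary variables correspond to nonnegative factorizations of the slack function. This principle is due to Yannakakis [18] for polytopes and to Gouveia, Parrilo, and Thomas [11] for lifts over finite-dimensional cones. Work on linear descriptions of curved sets has mostly concerned finite approximations and their size [3], [10]. Here the description is exact and infinite, and what matters is the summability of slacks and multipliers.

The closest earlier result known to us comes from quantum information. De Gois, Santos, and Vieira [8] proved that four-level quantum systems cannot be simulated exactly with finite classical communication, whereas three-level systems can (see also [7]). Their obstruction, the "zero slope" argument, concerns the $15$-dimensional set of complex $4\times4$ density matrices. Our example in dimension $14$ is a quaternionic adaptation of that argument. Our main contribution is the opposite direction: below dimension $14$ there is no obstruction for any closed convex set.

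The geometric input is related to the classical bound $t^{-(n-1)/2}$ for approximating or covering an $n$-dimensional convex body at precision $t$ [1], [9], which also governs volume growth in Hilbert geometries [15], [16]. We show that the same bound holds for approximate flags consisting of a point, a face, and a supporting hyperplane. A combinatorial argument then shows that, for $p=2$, the slacks of size about $t$ can be factored at a cost of roughly $t$ times the sixth root of the number of flags. The resulting exponent $1-(n-1)/12$ vanishes at $n=13$, and a self-improvement of the count settles this endpoint.

Section 2 contains the definitions and some elementary facts on cones. The counting theorem is proved in section 3 and the factorization theorem in section 4. Section 5 gives the duality results and the example.

## 2. Preliminary notions and results

Throughout, $1<p<\infty$ and $1/p+1/q=1$. We write $L^p=L^p(\Omega,\mu)$, where $\mu$ is a $\sigma$-finite measure. This includes $l^p$, for which any countably infinite index set is allowed. The quasi-relative interior $\operatorname{qri}l^p_+$ consists of the elements of $l^p$ with strictly positive entries [4].

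**Definition 2.1.** *Let $F\subseteq\mathbb R^n$ be nonempty, closed, and convex. A* linear description *of $F$ over $L^p_+$ is an affine subspace $S\subseteq\mathbb R^n\times L^p$ such that*
$$F=\{x:(x,u)\in S\text{ for some }u\in L^p_+\}.$$
*It is* regular *if, for every convex $f:\mathbb R^n\to\mathbb R$ bounded below on $F$, the problems*
$$(P_L)\quad\inf_{(x,u)\in S,\ u\ge0}f(x),\qquad\qquad(D_L)\quad\sup_{\lambda\in L^q_+}\ \inf_{(x,u)\in S}\,[f(x)-\langle\lambda,u\rangle]$$
*have the same value and $(D_L)$ has an optimal solution.*

Arbitrary auxiliary variables are covered. If $F=\{h(w):g(w)\in-L^p_+\}$ for affine maps $h,g$ on some vector space, take for $S$ the range of $(h,-g)$.

We call a function $k:X\times Y\to[0,\infty)$ *factorable* if $k(x,y)=\langle\alpha(x),\beta(y)\rangle$ for some maps $\alpha:X\to l^p_+$ and $\beta:Y\to l^q_+$. It is *boundedly factorable* if both maps can be chosen bounded. The dual cone of $K$ is denoted by $K^*$, and the indicator function of $F$ by $\delta_F$. The next construction follows [11], [18].

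**Proposition 2.2.** *Let $K=\operatorname{cl}\operatorname{cone}(\{1\}\times F)$, and suppose that the scalar product on $K\times K^*$ is factorable. Then $F$ has a linear description $S$ over $l^p_+$ with the following properties.*

(a) *$S$ is closed and contains a point $(\bar x,\bar u)$ with $\bar u\in\operatorname{qri}l^p_+$.*

(b) *Let $f$ be proper and convex on a separated locally convex space $Z$, and let $A:Z\to\mathbb R^n$ be linear and continuous. If $v=\inf(f+\delta_F\circ A)$ is finite and strong Fenchel duality holds for this problem, then for some $\lambda\in l^q_+$*
$$\inf\{f(z)-\langle\lambda,u\rangle:(Az,u)\in S\}=v.$$

(c) *$S$ is regular.*

*Proof.* Let $\alpha,\beta$ be a factorization. Append coordinates, indexed by $i\in\mathbb N$, in which $\alpha=2^{-i}$ and $\beta=0$. Then delete the coordinates in which $\alpha(1,x)$ vanishes for all $x\in F$. Define the closed affine subspace
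$$S=\{(x,u):\langle u,\beta(y)\rangle=\langle(1,x),y\rangle\ \ \forall y\in K^*\}.$$
It contains $(x,\alpha(1,x))$ for each $x\in F$. Conversely, $(x,u)\in S$ and $u\ge0$ imply $(1,x)\in K^{**}=K$, that is, $x\in F$. For each coordinate $i$ choose $x_i\in F$ with $\alpha_i(1,x_i)>0$. A convergent convex combination of the points $(x_i,\alpha(1,x_i))$ with positive weights gives (a).

For (b), let $s$ solve the Fenchel dual, so that $v=-f^*(-A^*s)-\delta_F^*(s)$. Then $y=(\delta_F^*(s),-s)\in K^*$. With $\lambda=\beta(y)$ and $(Az,u)\in S$ we get
$$f(z)-\langle\lambda,u\rangle=f(z)+\langle s,Az\rangle-\delta_F^*(s)\ge v.$$
Weak duality gives the opposite inequality for the infimum. Finally, (c) follows from (b) and Fenchel's theorem [13, Theorem 31.1]. ∎

From here until the end of section 4, $K\subseteq\mathbb R^r$, $r\ge2$, is a closed pointed convex cone with nonempty interior. The letters $C,c$ denote positive constants which depend only on $r$, $p$, and explicitly fixed parameters. We order the primal space by $K$ and the dual space by $K^*$, and write $[z,w]$ for order intervals. For an interior point $z$ of either cone put
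$$V(z)=\operatorname{vol}[0,z],\qquad B(z)=[z/2,2z].$$
Thus $\operatorname{vol}B(z)=(3/2)^rV(z)$. The following notion is a coarse form of Vinberg's duality map [17].

**Definition 2.3.** *Points $w\in\operatorname{int}K$ and $w^*\in\operatorname{int}K^*$ are* partners *if $\langle w,w^*\rangle=1$ and*
$$\langle x,y\rangle\le r\langle x,w^*\rangle\langle w,y\rangle\quad\forall x\in K\ \ \forall y\in K^*.$$

The definition is symmetric in the two cones, and its inequality is equivalent to
$$x\le r\langle x,w^*\rangle w\quad\forall x\in K.\tag{1}$$

**Lemma 2.4.** *Every interior point of $K$ or $K^*$ has a partner. Partners satisfy $c\le V(w)V(w^*)\le C$.*

*Proof.* Given $w^*$, let $w$ be the centroid of the $(r-1)$-dimensional convex body $\{x\in K:\langle x,w^*\rangle=1\}$. By Minkowski's centroid theorem (see [14, section 2.3]), this body contains $w-(x-w)/(r-1)$ whenever it contains $x$. Hence $x\le rw$, which gives (1). The other case is symmetric.

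Let $D$ be the polar of $[-w,w]$. For $x\in[-w,w]$ and $y\in[-w^*,w^*]$,
$$0\le\langle w-x,w^*+y\rangle+\langle w+x,w^*-y\rangle=2-2\langle x,y\rangle.$$
On the other hand, if $y\in D$, then (1) gives $|\langle x,y\rangle|\le r\langle x,w^*\rangle$ on $K$. Therefore
$$[-w^*,w^*]\subseteq D\subseteq r[-w^*,w^*].$$
By John's theorem, the volume product of a symmetric convex body and its polar lies between two positive constants depending only on $r$. Since $\operatorname{vol}[-w,w]=2^rV(w)$, the assertion follows. ∎

We use the Thompson metric on $\operatorname{int}K$,
$$d(z,w)=\log_2\min\{M:z\le Mw,\ w\le Mz\}.$$
Fix a maximal set $\mathcal N\subseteq\operatorname{int}K$ whose points have mutual distances at least $1$. For each $z\in\operatorname{int}K$ fix $\pi(z)\in\mathcal N$ with $z/2\le\pi(z)\le2z$. For each $z\in\mathcal N$ fix a partner $z^*$.

**Lemma 2.5.** *A $d$-ball of radius $R$ contains at most $4^{r(R+1)}$ points of $\mathcal N$. Each of the families $(B(z))_{z\in\mathcal N}$ and $(B(z^*))_{z\in\mathcal N}$ covers every point at most $C$ times.*

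*Proof.* The intervals $[z,\frac32z]$, $z\in\mathcal N$, are pairwise disjoint. If $d(z,z_0)\le R$, such an interval lies in $[0,2^{R+1}z_0]$ and has volume at least $2^{-r(R+1)}V(z_0)$. This proves the first assertion.

If $B(z)$ meets $B(w)$, then $d(z,w)\le2$. If $B(z^*)$ meets $B(w^*)$, then $\langle z,w^*\rangle\le4$ and $\langle w,z^*\rangle\le4$, so $d(z,w)\le\log_2(4r)$ by (1). The second assertion now follows from the first. ∎

## 3. Chains in a convex cone

We start with the $L^2$ bound for the Laplace transform. It is classical on the half-line, and a standard interpolation argument gives it on any cone.

**Lemma 3.1.** *If $\varphi\in L^2(K)$ and $\psi\in L^2(K^*)$ have compact support, then*
$$\Big|\iint e^{-\langle x,y\rangle}\varphi(x)\psi(y)\,dx\,dy\Big|\le(2\pi)^{r/2}\|\varphi\|_2\|\psi\|_2.$$

*Proof.* Consider the entire function
$$G(\zeta)=e^{r\zeta/2}\iint\exp(-e^\zeta\langle x,y\rangle)\varphi(x)\psi(y)\,dx\,dy.$$
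Since $\langle x,y\rangle\ge0$, it grows at most exponentially in the strip $|\operatorname{Im}\zeta|\le\pi/2$. On the boundary of the strip $e^\zeta$ is purely imaginary, and Plancherel's theorem gives $|G(\zeta)|\le(2\pi)^{r/2}\|\varphi\|_2\|\psi\|_2$. By the Phragmén–Lindelöf theorem the same bound holds at $\zeta=0$. ∎

**Proposition 3.2.** *For every $M\ge1$ there are $\varepsilon\in(0,1)$ and $C$, depending only on $r$ and $M$, such that the matrix*
$$\mathbf 1_{\{z\le Mw\}}\ 2^{\varepsilon d(z,w)}\Big(\frac{V(z)}{V(w)}\Big)^{1/2},\qquad z,w\in\mathcal N,$$
*has norm at most $C$ on $l^2(\mathcal N)$.*

*Proof.* We first bound the matrix $P_M$ obtained for $\varepsilon=0$. Given finitely supported $f,g\ge0$ on $\mathcal N$, set
$$\varphi=\sum_zf(z)V(z)^{-1/2}\mathbf 1_{B(z)},\qquad\psi=\sum_wg(w)V(w)^{1/2}\mathbf 1_{B(w^*)}.$$
Lemmas 2.4 and 2.5 give $\|\varphi\|_2\le C\|f\|_2$ and $\|\psi\|_2\le C\|g\|_2$. If $z\le Mw$, then $\langle x,y\rangle\le4M$ on $B(z)\times B(w^*)$. Consequently
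$$\sum_{z,w}f(z)P_M(z,w)g(w)\le C\iint e^{-\langle x,y\rangle}\varphi(x)\psi(y)\,dx\,dy\le C\|f\|_2\|g\|_2.$$

Now choose $\theta\in(0,1)$, depending only on $r$ and $M$, with $\theta\|P_{4M}\|\le1/2$. The matrix $Q=\sum_{k\ge0}\theta^kP_{4M}^{k+1}$ has nonnegative entries and norm at most $C$. Put $\varepsilon=\frac13\log_2(1+\theta)$. It suffices to show, for $z\le Mw$ and $d=d(z,w)$, that
$$Q(z,w)\ge c\,2^{\varepsilon d}\,(V(z)/V(w))^{1/2}.\tag{2}$$

If $2^d\le M$, the term $k=0$ is enough. Otherwise $2^dz-w$ lies on the boundary of $K$, so there is $y\in K^*$ with $\langle z,y\rangle=1$ and $\langle w,y\rangle=2^d$. For $1\le j\le J=\lfloor d/3\rfloor$ define
$$u_j=z+(8^j-1)2^{-d}w,\qquad z_j=\pi(u_j).$$
As $\langle u_j,y\rangle=8^j$, the points $u_j$ have mutual distances at least $3$. Hence the $z_j$ are distinct. Moreover, $z\le u_1\le\dots\le u_J\le2Mw$, and so
$$z\le2z_j,\qquad z_i\le4z_j\ \ (i<j),\qquad z_j\le4Mw.$$
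Any $k$ of these points, taken in increasing order of their indices, form a path from $z$ to $w$ which contributes $(V(z)/V(w))^{1/2}$ to $P_{4M}^{k+1}(z,w)$. Since $\sum_k\binom Jk\theta^k=(1+\theta)^J$, we obtain (2). ∎

Fix partners $e,e^*$ and the compact bases
$$X=\{x\in K:\langle x,e^*\rangle=1\},\qquad Y=\{y\in K^*:\langle e,y\rangle=1\}.$$
On $X\times Y$ we have $0\le\langle x,y\rangle\le r$. Let $0<t\le1/2$. For $y\in Y$ choose a partner $\hat y\in\operatorname{int}K$ of $e^*+y/t$, and put
$$a_x=\pi(x+te),\qquad b_y=\pi(\hat y),\qquad\mathcal A=\{a_x:x\in X\},\qquad\mathcal B=\{b_y:y\in Y\}.$$
We have $te\le x+te\le(r+1)e$, and (1) gives $\hat y\le re$ and $e\le r(1+1/t)\hat y$. Thus $\mathcal A$ and $\mathcal B$ are finite.

Small scalar products correspond to order relations between these points:
$$\langle x,y\rangle\le t\ \Rightarrow\ a_x\le16r\,b_y,\qquad\qquad a_x\le Mb_y\ \Rightarrow\ \langle x,y\rangle\le4Mt.\tag{3}$$
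For the first implication, note that $\langle x+te,e^*+y/t\rangle\le4$, whence $x+te\le4r\hat y$ by (1). For the second, use $x\le4M\hat y$ and $\langle\hat y,y\rangle\le t$.

**Theorem 3.3.** *Let $M\ge1$, and let $\varepsilon$ be as in Proposition 3.2. Then*
$$\sum_{\substack{(a,z,b)\in\mathcal A\times\mathcal N\times\mathcal B\\ a\le Mz,\ z\le Mb}}2^{\varepsilon d(a,b)}\le C\,t^{-(r-2)/2}.$$

*Proof.* Let $\Delta=\{z\in K:\langle z,e^*\rangle\le1\}$. By (1), $\Delta\subseteq[0,re]$. A point $z\in B(b_y)$ satisfies $z\le4\hat y$, hence $\langle z,e^*\rangle\le4$ and $\langle z,y\rangle\le4t$. It therefore belongs to
$$4\Delta\setminus\big(5te+(4-5t)\Delta\big).$$
The removed set lies in $4\Delta$, so the difference has volume at most $CtV(e)$. Lemma 2.5 yields
$$\sum_{b\in\mathcal B}V(b)\le CtV(e).$$

Similarly, a point $y\in tB(a_x^*)$ satisfies $\langle x+te,y\rangle\le4t$, hence $\langle e,y\rangle\le4$ and $\langle x,y\rangle\le4t$. The same argument in $K^*$, together with Lemma 2.4, yields
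$$\sum_{a\in\mathcal A}V(a)^{-1}\le Ct^{1-r}V(e)^{-1}.$$

Let $P$ be the matrix of Proposition 3.2, and put $f=V^{-1/2}\mathbf 1_{\mathcal A}$ and $g=V^{1/2}\mathbf 1_{\mathcal B}$. The volumes cancel in each product $f(a)P(a,z)P(z,b)g(b)$. By the triangle inequality for $d$, the sum in the theorem is at most
$$\langle f,P^2g\rangle\le C\|f\|_2\|g\|_2\le Ct^{1-r/2}.\qquad∎$$

## 4. Nonnegative factorization

A *rectangle* is a product of two sets. We first cover the pairs with small scalar product by disjoint rectangles.

**Proposition 4.1.** *Suppose that $r\le2(p+q)+6$. There is $\kappa>0$, depending only on $r$ and $p$, with the following property. For every $0<t\le1/2$ there are finitely many pairwise disjoint rectangles $X_\nu\times Y_\nu\subseteq X\times Y$ and numbers $c_\nu>0$ such that*
$$\{(x,y):\langle x,y\rangle\le t\}\subseteq\bigcup_\nu X_\nu\times Y_\nu\subseteq\{(x,y):\langle x,y\rangle\le Ct\},\tag{4}$$
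$$\sum_\nu c_\nu^p\,\mathbf 1_{X_\nu}\le Ct^{\kappa-1},\qquad\sum_\nu c_\nu^{-q}\,\mathbf 1_{Y_\nu}\le Ct^{\kappa-1}.\tag{5}$$

*Proof.* We construct rectangles in $\mathcal A\times\mathcal B$ and take their preimages under $(x,y)\mapsto(a_x,b_y)$. Empty rectangles are discarded.

Suppose that, in some family of rectangles, each $a$ belongs to at most $m$ first factors and each $b$ to at most $m'$ second factors. We say that the family has *cost* $\gamma=m^{1/p}(m')^{1/q}$. If all its members receive the weight $(\gamma/m)^{1/p}$, it contributes at most $\gamma$ to each sum in (5). Thus we have to control the sum of the costs of our families.

*Step 1: The graph.* Put $M_0=16r$ and $M=4rM_0$. Call $(a,b)\in\mathcal A\times\mathcal B$ an *edge* if $a\le M_0b$. By (3), it suffices for (4) to cover all edges by rectangles on which $a\le2rMb$. For an edge define
$$I(a,b)=\{z\in\mathcal N:a\le Mz,\ z\le Mb\},$$
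a set which contains $a$.

Call an edge *short* if $2^{d(a,b)}\le t^{-1/(4r)}$, and *long* otherwise. By Lemma 2.5 each vertex lies on at most $Ct^{-1/2}$ short edges. Regarded as one-point rectangles, the short edges form a family of cost $Ct^{-1/2}$.

Since $(r-2)/2\le p+q+2$, Theorem 3.3 gives
$$\sum_{(a,b)\text{ long}}|I(a,b)|\le W:=Ct^{-(p+q+2)+\varepsilon/(4r)},$$
where we take $C\ge1$, so that $W\ge1$. Set $\Gamma=W^{1/(p+q+2)}$. Divide the long edges into the classes
$$\mathcal E_i=\{(a,b)\text{ long}:2^i\le|I(a,b)|<2^{i+1}\},\qquad0\le i\le\log_2W.$$
Then $|\mathcal E_i|\le2^{-i}W$.

*Step 2: Vertices of small degree.* In the graph $\mathcal E_i$, repeatedly delete a vertex $a$ of current degree at most $\Gamma^p$ or a vertex $b$ of current degree at most $\Gamma^q$, together with its edges.

Group the edges removed with a vertex of $\mathcal A$ according to their endpoint in $\mathcal B$. This gives a family of rectangles with $m=\Gamma^p$ and $m'=1$, hence of cost $\Gamma$. The edges removed with a vertex of $\mathcal B$ give, symmetrically, another family of cost $\Gamma$. (This is the usual bound for factorization norms in terms of degeneracy; cf. [2].)

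*Step 3: The remaining vertices.* Suppose that a nonempty graph remains, with vertex sets $A_i\subseteq\mathcal A$ and $B_i\subseteq\mathcal B$. Its degrees exceed $\Gamma^p$ on $A_i$ and $\Gamma^q$ on $B_i$. Hence
$$1<|A_i|\Gamma^{-q}\le2^{-i}W\Gamma^{-p-q}=2^{-i}\Gamma^2,\qquad|B_i|\le W.$$
Choose $\lceil|A_i|\Gamma^{-q}\log(3W)\rceil$ elements of $A_i$ independently and uniformly at random. The probability that none is adjacent to a given $b\in B_i$ is at most $1/(3W)$. There is therefore a map $\sigma:B_i\to A_i$ with $(\sigma(b),b)\in\mathcal E_i$ for all $b$, which takes at most
$$H_i=2^{1-i}\Gamma^2\log(3W)$$
values. Likewise, there is a map $\tau:A_i\to B_i$ with $(a,\tau(a))\in\mathcal E_i$ for all $a$, which takes at most $H_i$ values.

Put $a\vee a'=\pi(a+a')$. For $a'\in\sigma(B_i)$ and $z\in\mathcal N$ consider the rectangle
$$\{a\in\mathcal A:a\vee a'=z\}\times\{b\in B_i:\sigma(b)=a',\ z\in I(a',b)\}.\tag{6}$$
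These rectangles are pairwise disjoint, and $a\le2z\le2Mb$ on each of them. They cover *every* edge in the strip $\mathcal A\times B_i$. Indeed, for such an edge $(a,b)$ take $a'=\sigma(b)$ and $z=a\vee a'$. Then $a'\le2z$ and $z\le4M_0b$, so $z\in I(a',b)$. The family (6) has cost $H_i^{1/p}(2^{i+1})^{1/q}$.

Dually, put $b\wedge b'=\pi(w)$, where $w$ is a fixed partner of $b^*+(b')^*$. By (1) we have $b\wedge b'\le2rb$ and $b\wedge b'\le2rb'$. If $(a,b)$ and $(a,b')$ are edges, then $\langle a,b^*+(b')^*\rangle\le2M_0$, and (1) gives $a\le M(b\wedge b')$. It follows that the rectangles
$$\{a\in A_i:\tau(a)=b',\ z\in I(a,b')\}\times\{b\in\mathcal B:b\wedge b'=z\},\tag{7}$$
where $b'\in\tau(A_i)$ and $z\in\mathcal N$, cover every edge in the strip $A_i\times\mathcal B$. They are pairwise disjoint, satisfy $a\le2rMb$, and have cost $(2^{i+1})^{1/p}H_i^{1/q}$.

The product of the two costs is $2^{i+1}H_i=4\Gamma^2\log(3W)$. Select the cheaper of the families (6) and (7), together with its strip. Its cost is at most $2\Gamma\sqrt{\log(3W)}$. Either strip contains all edges of $\mathcal E_i$ which survived Step 2.

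*Step 4: Disjointness.* The complement in $\mathcal A\times\mathcal B$ of a union of strips is a rectangle. Intersect the members of the $i$th selected family with the complement of the strips selected for smaller indices. Intersect the rectangles from Steps 1 and 2, which are already pairwise disjoint, with the complement of all selected strips.

The resulting rectangles are pairwise disjoint and still cover all edges, and no cost has increased. The total cost is at most
$$Ct^{-1/2}+C\,\Gamma\,(\log(3W))^{3/2}.$$
As $\Gamma=Ct^{-1+\varepsilon/(4r(p+q+2))}$, this is at most $Ct^{\kappa-1}$ for some $\kappa>0$. ∎

To combine the scales exactly we need a partition of unity which respects nonnegative factorizations. Let $m=r+1$. Let $\chi$ be the continuous function which equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and has derivative proportional to $(s-\frac14)^{m-1}(\frac12-s)^{m-1}$ in between. Define
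$$\rho(s)=s\,(\chi(s)-\chi(s/2)).$$
This function is positive on $(\frac14,1)$ and zero elsewhere. It has a Lipschitz derivative of order $m-1$, and it vanishes to order exactly $m$ at the ends of its support. From these facts and by telescoping,
$$|\rho^{(k)}|\le C\rho^{1-k/m}\quad(0\le k<m),\qquad\qquad\sum_{t\in2^{\mathbb Z}}t\rho(s/t)=s\quad(s\ge0).\tag{8}$$

**Lemma 4.2.** *For every $R>0$ the function $\rho(\langle u,w\rangle)$ is boundedly factorable on $[-1,1]^r\times[-R,R]^r$.*

*Proof.* Consider the half-open dyadic subcubes $Q$ of $Q_0=[-2,2)^r$, with center $u_Q$, half side $h_Q$, and parent $\hat Q$. Let $\mathcal G_Q$ consist of the polynomials
$$1\qquad\text{and}\qquad1\pm\big((u-u_Q)/h_Q\big)^\gamma,\quad0<|\gamma|<m,$$
where $\gamma$ is a multi-index. They take values in $[0,2]$ on $Q$. There is $\eta>0$, independent of $Q$, with the following property.

(∗) If $P$ has degree less than $m$ and $|P-s|\le\eta s$ on $Q$ for a number $s>0$, then $P$ is a combination of $\mathcal G_Q$ with coefficients in $[0,2s]$.

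Indeed, expand $P-s$ in powers of $(u-u_Q)/h_Q$. By equivalence of norms, the absolute values of the coefficients sum to at most $s$ if $\eta$ is small. Each nonconstant term can then be absorbed into the member of $\mathcal G_Q$ with the appropriate sign.

Fix $w$ and put $\Psi(u)=\rho(\langle u,w\rangle)$. The constants below do not depend on $w$. The Taylor polynomial $T_Q$ of $\Psi$ at $u_Q$, of degree $m-1$, satisfies $|\Psi-T_Q|\le C_0h_Q^m$ on $Q$. Set $P_Q=T_Q-C_1h_Q^m$. On $Q$ we have
$$|P_Q-P_{\hat Q}-C_1(2^m-1)h_Q^m|\le C_0(2^m+1)h_Q^m.$$
Fix $C_1$ so large that (∗) applies to $P_Q-P_{\hat Q}$.

Call $Q$ *good* if $\Psi(u_Q)\ge C_2h_Q^m$. By (8), on $Q$,
$$|P_Q-\Psi(u_Q)|\le C\sum_{k=1}^{m-1}\Psi(u_Q)^{1-k/m}h_Q^k+C_1h_Q^m.$$
Fix $C_2$ so large that $Q_0$ is not good and that, for every good $Q$, (∗) applies to $P_Q$ with $s=\Psi(u_Q)$. If $\hat Q$ is not good, Taylor expansion at $u_{\hat Q}$ and (8) give $\Psi(u_Q)\le Ch_Q^m$.

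Define $D_Q=P_Q$ if $Q$ is a maximal good cube, $D_Q=P_Q-P_{\hat Q}$ if $Q$ is strictly contained in a good cube, and $D_Q=0$ otherwise. In all cases
$$D_Q=\sum_{g\in\mathcal G_Q}k_{Q,g}(w)\,g,\qquad0\le k_{Q,g}(w)\le Ch_Q^m.$$
Furthermore, $\Psi(u)=\sum_{Q\ni u}D_Q(u)$. If $u$ lies in a good cube, this follows by telescoping; otherwise both sides vanish. We obtain a factorization by taking
$$\alpha_0(u)=\big(h_Q\mathbf 1_Q(u)g(u)\big)_{Q,g},\qquad\beta_0(w)=\big(h_Q^{-1}k_{Q,g}(w)\big)_{Q,g}.$$
The cubes of half side $h$ contribute at most $Ch^p$ to $\|\alpha_0(u)\|_p^p$ and at most $Ch^{rq-r}$ to $\|\beta_0(w)\|_q^q$. Both bounds are summable over the dyadic values of $h$. ∎

**Theorem 4.3.** *If $r\le2(p+q)+6$, then the scalar product is boundedly factorable on $X\times Y$. In particular, it is factorable on $K\times K^*$.*

*Proof.* By (8), $\langle x,y\rangle=\sum_tt\rho(\langle x,y\rangle/t)$ on $X\times Y$, where $t$ runs over the integer powers of $2$ not exceeding $4r$. For $t\le1/2$ take the rectangles and weights of Proposition 4.1. For the finitely many remaining $t$ take the single rectangle $X\times Y$, with weight $1$.

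Consider a rectangle $X_\nu\times Y_\nu$ at scale $t$. Among the bases of $\operatorname{span}X_\nu$ contained in $\operatorname{cl}X_\nu$, choose one, $x_1,\dots,x_k$, which spans a parallelepiped of maximal volume. By Cramer's rule the coordinate vector $u_\nu(x)$ of any $x\in X_\nu$ has entries in $[-1,1]$. By (4) the vector $w_\nu(y)=(\langle x_j,y\rangle/t)_j$ has entries in $[0,C]$ for $y\in Y_\nu$. Pad both vectors with zeros to length $r$. Then
$$\langle u_\nu(x),w_\nu(y)\rangle=\langle x,y\rangle/t\quad\text{on }X_\nu\times Y_\nu.$$

With the maps of Lemma 4.2 for $R=C$, define
$$\alpha(x)=\big(t^{1/p}c_\nu\mathbf 1_{X_\nu}(x)\,\alpha_0(u_\nu(x))\big)_{t,\nu},\qquad\beta(y)=\big(t^{1/q}c_\nu^{-1}\mathbf 1_{Y_\nu}(y)\,\beta_0(w_\nu(y))\big)_{t,\nu}.$$
At each scale the rectangles are disjoint and cover the set where $\rho(\langle x,y\rangle/t)\neq0$. Hence $\langle\alpha(x),\beta(y)\rangle=\langle x,y\rangle$. By (5), both $\|\alpha(x)\|_p^p$ and $\|\beta(y)\|_q^q$ are at most $C\sum_tt^\kappa<\infty$. The last assertion follows by positively homogeneous extension. ∎

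## 5. Lagrange duality

We can now prove the main result.

**Theorem 5.1.** *Let $1<p<\infty$ and $n\le2(p+q)+5$. Every nonempty closed convex set $F\subseteq\mathbb R^n$ has a regular linear description over $l^p_+$ which also has properties* (a) *and* (b) *of Proposition 2.2. In particular, this holds for all $p\in(1,\infty)$ if $n\le13$.*

*Proof.* Let $K_0=\operatorname{cl}\operatorname{cone}(\{1\}\times F)$, and let $K$ be its image in $\operatorname{span}K_0/(K_0\cap-K_0)$. This is a closed pointed cone with nonempty interior, of dimension $r\le n+1$. Every element of $K_0^*$ induces an element of $K^*$, and scalar products are preserved.

The scalar product on $K\times K^*$ is factorable, by Theorem 4.3 if $r\ge2$ and trivially if $r=1$. Hence so is the one on $K_0\times K_0^*$, and Proposition 2.2 applies. The last assertion follows from $p+q\ge4$. ∎

We turn to dimension $14$. Let $\mathbb H\cong\mathbb R^4$ denote the quaternions. The Hermitian $3\times3$ matrices over $\mathbb H$ with trace one form an affine space, which we identify with $\mathbb R^{14}$. Let $F_{\mathbb H}$ be the compact convex set of its positive semidefinite elements. For $\xi,\eta\in\mathbb H^2$ define column vectors $\phi_\xi,\psi_\eta\in\mathbb H^3$ by
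$$\phi_\xi=(1,\xi_1,\xi_2)^T,\qquad\psi_\eta^*=(-\eta_2,-\eta_1,1),$$
where the star now denotes the conjugate transpose. Put $Z_\xi=\phi_\xi\phi_\xi^*/|\phi_\xi|^2\in F_{\mathbb H}$ and $f_\eta(Z)=\psi_\eta^*Z\psi_\eta$. The real affine function $f_\eta$ satisfies
$$|\phi_\xi|^2f_\eta(Z_\xi)=|\xi_2-\eta_2-\eta_1\xi_1|^2,$$
and its minimum on $F_{\mathbb H}$ is $0$.

The next proof uses the mechanism of [8]: an averaging operator gains two derivatives, and these derivatives vanish almost everywhere on the zero set of the average.

**Theorem 5.2.** *Let $S$ be any linear description of $F_{\mathbb H}$ over a cone $L^2_+(\Omega,\mu)$. Then strong duality between $(P_L)$ and $(D_L)$ fails for $f=f_\eta$, for Lebesgue almost every $\eta\in\mathbb H^2$.*

*Proof.* Let $G$ be the set of $\eta$ for which strong duality holds, and let $\beta(\eta)\in L^2_+$ be a dual solution for $\eta\in G$. The affine function $f_\eta(Z)-\langle\beta(\eta),u\rangle$ has infimum $0$ on the affine space $S$, so it vanishes there. For each $\xi$ choose $u_\xi\ge0$ with $(Z_\xi,u_\xi)\in S$, and put $\alpha(\xi)=|\phi_\xi|^2u_\xi$. Then
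$$\langle\alpha(\xi),\beta(\eta)\rangle=|\xi_2-\eta_2-\eta_1\xi_1|^2\qquad\forall\xi\in\mathbb H^2\ \ \forall\eta\in G.\tag{9}$$

*Step 1: Measurability.* For $N\in\mathbb N$ define the compact sets
$$E_N=\operatorname{cl}\{\xi:|\xi|\le N,\ \|\alpha(\xi)\|\le N\},\qquad G_N=\operatorname{cl}\{\eta\in G:|\eta|\le N,\ \|\beta(\eta)\|\le N\}.$$
Approximate the identity on each of them uniformly by Borel maps which take finitely many values in the set under the closure sign. Composing with $\alpha$ and $\beta$ gives bounded sequences in $L^2_+(E_N\times\Omega)$ and $L^2_+(G_N\times\Omega)$. Let $\tilde\alpha$ and $\tilde\beta$ be weak limits of subsequences, extended by zero.

Test (9) against products of an $L^2$ function of $\xi$ and an $L^2$ function of $\eta$, and pass to the two limits one after the other. This shows that $\tilde\alpha,\tilde\beta$ satisfy (9) almost everywhere on $E_N\times G_N$.

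*Step 2: Smoothing.* For a compactly supported $g\in L^2(\mathbb H^2)$ put
$$Rg(\eta_1,\eta_2)=\int_{\mathbb H}g(\xi_1,\eta_2+\eta_1\xi_1)\,d\xi_1.$$
By Minkowski's inequality, $\|Rg(\eta_1,\cdot)\|_2\le C_N\|g\|_2$ if $g$ is supported in $E_N$. With the unitary normalization of the Fourier transform given by the kernel $e^{-2\pi i\tau\cdot\eta_2}$, the transform of $Rg$ in $\eta_2$ equals $\hat g(-\bar\eta_1\tau,\tau)$. The map $\eta_1\mapsto-\bar\eta_1\tau$ has Jacobian of modulus $|\tau|^4$, so
$$\iint|\tau|^4\,|\hat g(-\bar\eta_1\tau,\tau)|^2\,d\eta_1\,d\tau=\|g\|_2^2.$$

Apply this for almost every $\omega\in\Omega$ to $U(\cdot,\omega)=R\tilde\alpha(\cdot,\omega)\ge0$. If $\partial$ denotes the derivative with respect to $\operatorname{Re}\eta_2$, we find that
$$U,\ \partial U,\ \partial^2U\in L^2(\{|\eta_1|\le N\}\times\mathbb H\times\Omega).\tag{10}$$

*Step 3: Vanishing to second order.* For $h\in\mathbb H$ let
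$$J(h)=\iint U(\eta_1,\eta_2+h,\omega)\,\tilde\beta(\eta,\omega)\,d\eta\,d\mu(\omega),\qquad J_0(h)=\int_{G_N}R\mathbf 1_{E_N}(\eta_1,\eta_2+h)\,d\eta.$$
Both functions are continuous, because translation is continuous in $L^2$. Step 1 and Tonelli's theorem give $J(h)=|h|^2J_0(h)$ for almost every $h$, hence for all $h$.

In particular $J(0)=0$, so $U=0$ almost everywhere on $\{\tilde\beta>0\}$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Using this twice on almost every line in the direction of $\operatorname{Re}\eta_2$, we get $\partial U=\partial^2U=0$ almost everywhere on $\{\tilde\beta>0\}$.

By (10), the restriction of $J$ to real $h$ is of class $C^2$, and we have just shown that $J(0)=J'(0)=J''(0)=0$. Therefore $J_0(0)=0$. Since the sets $G_N$ increase,
$$\int_{G_k}R\mathbf 1_{E_N}(\eta)\,d\eta=0\qquad\forall N\ge k.$$
The sets $E_N$ increase to $\mathbb H^2$, so the integrand increases to $+\infty$ everywhere. Thus each $G_k$ is a null set, and so is $G\subseteq\bigcup_kG_k$. ∎

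**Corollary 5.3.** *For $n\in\mathbb N$ the following statements are equivalent:*

(i) *every nonempty closed convex subset of $\mathbb R^n$ has a regular linear description over $l^2_+$;*

(ii) *every nonempty compact convex subset of $\mathbb R^n$ has a regular linear description over some cone $L^2_+(\Omega,\mu)$;*

(iii) *$n\le13$.*

*Proof.* Theorem 5.1 gives (iii) $\Rightarrow$ (i), and (i) $\Rightarrow$ (ii) is trivial. If $n\ge14$, a regular description of $F_{\mathbb H}\times\{0\}\subseteq\mathbb R^n$ would project to a regular description of $F_{\mathbb H}$, contrary to Theorem 5.2. ∎

*Remark 5.4.* (a) The problem $(P_L)$ has the form studied in [6, section 4], with constraint map $(x,u)\mapsto-u$. For the description in Theorem 5.1, the hypotheses of [6, Theorem 4.6] hold for all finite convex $f$ bounded below on $F$. The positive cone is generating, and the Slater-type hypothesis is Proposition 2.2(a). For the separation hypothesis, let $\lambda$ be a multiplier. The functional $(1,\lambda)$ is nonnegative and not identically zero on the set $\mathcal E_{v(P_L)}$ of [6], so the closed cone generated by this set is not a subspace.

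(b) By Theorem 5.2, no linear description of $F_{\mathbb H}$ over $L^2_+$ satisfies these hypotheses, or any other sufficient condition for strong duality, for all linear objective functions. Fenchel duality for $f+\delta_{F_{\mathbb H}}$ nevertheless holds for every finite convex $f$. Thus the passage from Fenchel to Lagrange duality, when restricted to a fixed affine description over $L^2_+$, is possible for all closed convex subsets of $\mathbb R^n$ exactly when $n\le13$.
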